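\documentclass[a4paper]{article}
\usepackage[english]{babel}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\M}{\mathcal{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Hy}{\mathbb{H}}
\newcommand{\Hess}{\operatorname{Hess}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\QEDB}{\hfill\ensuremath{\square}}

\title{\bf How deep is the deepest point?\\
The centerpoint constant of DCOPS on Hadamard manifolds, within a logarithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The geodesic spherical depth (DCOPS) of a point is the probability that it lies
in the ball whose diameter joins two independent observations. We show that every
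distribution on a Hadamard manifold of dimension $k\ge2$ has a point of depth at
least $c\,(\log k)/k$. In the other direction, we construct a $k$--dimensional
Hadamard manifold and a smooth density on it for which no point has depth above
$C(\log k)^2/k$. Here $c$ and $C$ are universal constants. The breakdown point of
the deepest point, in the worst case over these manifolds and distributions, obeys
bounds of the same orders. Both quantities are thus determined up to one
logarithmic factor.
\end{abstract}

\section{Introduction}

A depth function orders the points of a space by their centrality with respect to
a distribution, and its maximizers serve as medians. The half--space depth
\cite{tukey} and the simplicial depth \cite{liu} are the classical examples, and a
general framework is given in \cite{zuo}. Their computational cost has encouraged
the use of depths built from pairs of observations, such as the spherical depth
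\cite{elmore} and the lens depth \cite{lens}. Fraiman, Gamboa and Moreno
\cite{fgm} carried the spherical depth to Riemannian manifolds under the name
DCOPS. If $B_{pq}$ is the closed ball of radius $d(p,q)/2$ around the midpoint of
the geodesic from $p$ to $q$, their depth is
\begin{equation}\label{def}
BD(x;P)=\Pr\left(x\in B_{X_1X_2}\right),
\end{equation}
with $X_1,X_2$ independent of law $P$. They proposed it for curved spaces of large
dimension, with the cone of positive definite matrices as a leading example, and
studied its empirical version.

Two questions decide how much can be expected from the deepest point in that
setting, when no symmetry of $P$ is assumed.
\begin{itemize}
\item[Q1)] \textit{Guaranteed depth.} How large must $\max_x BD(x;P)$ be?
\item[Q2)] \textit{Guaranteed robustness.} What proportion of outliers can the
deepest point always resist?
\end{itemize}
For the half--space depth in $\R^k$ the answer to Q1 is $1/(k+1)$, by Rado's
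centerpoint theorem \cite{rado}, and this governs the breakdown point
\cite{donoho}. For the simplicial depth, Q1 is the subject of the first selection
lemma \cite{barany,boros}. A centerpoint theorem for a depth based on horoballs is
given in \cite{jiang}.

Selection lemmas for Euclidean diametral balls go back to \cite{chazelle}. Ashok,
Govindarajan and Rajgopal \cite{ashok} placed the guaranteed proportion of pairs
in $\R^k$ between $1/(k+1)$ and $1/2$. Their lower bound is the depth of a
centerpoint, and it extends to Hadamard manifolds through the centerpoint theorem
of Rusciano \cite{rusciano}. We know of no better published bounds.

Our purpose is to answer Q1 and Q2, up to a logarithmic factor, for the class of
Hadamard manifolds. On these manifolds every pair of points determines a unique
ball $B_{pq}$. Let
\[
c_k=\inf_{\M}\ \inf_{P}\ \max_{x\in\M}BD(x;P),
\]
where $\M$ runs over the Hadamard manifolds of dimension $k$ and $P$ over the
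Borel probability measures on $\M$. We prove that
\begin{equation}\label{main}
c\,\frac{\log k}{k}\ \le\ c_k\ \le\ C\,\frac{(\log k)^2}{k}\qquad(k\ge2).
\end{equation}
So the centerpoint bound has the right exponent, but it misses an unbounded
factor. We do not determine the exact power of the logarithm. The upper bound uses
manifolds built for the purpose, and it is not asserted for $\R^k$ or for the cone
of positive definite matrices.

The lower bound does not use centerpoints. A transportation problem attaches a
number to each observation, and the deep point is found as the center of a
smallest enclosing ball, with squared distances shifted by these numbers. For the
upper bound we show that negative curvature can, in effect, cut each Euclidean
diametral ball down to its intersection with two prescribed affine subspaces,
provided that the subspaces meet orthogonally. The cost in dimension is small,
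because a whole class of subspaces can share one hyperbolic plane.

Section \ref{setup} recalls the geometry that we need. The results are stated in
Subsection \ref{results} and the geometric construction in Subsection
\ref{construction}. Section \ref{example} describes the example behind the upper
bound, and Section \ref{remarks} contains some final comments. The proofs are in
the Appendix.

\section{Hadamard manifolds}\label{setup}

\subsection{The setup}

A \textit{Hadamard manifold} $(\M,g)$ is a smooth, complete, simply connected
Riemannian manifold with non--positive sectional curvature. Each exponential map
$\exp_x$ is a diffeomorphism, with inverse $\log_x$. Two points $p,q$ are joined
by a unique geodesic, whose midpoint $m_{pq}$ depends continuously on $(p,q)$. A
smooth function is called \textit{convex} if its Hessian is non--negative. The
function $f=d(\cdot,p)^2$ is smooth, with $\nabla f(x)=-2\log_xp$ and
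$\Hess f\ge2g$. We use the comparison inequalities (see \cite{bridson}, Chapter
II.1)
\begin{align}
d(p,q)^2&\ge d(x,p)^2+d(x,q)^2-2\langle\log_xp,\log_xq\rangle,\label{cosine}\\
d(x,m_{pq})^2&\le\tfrac12d(x,p)^2+\tfrac12d(x,q)^2-\tfrac14d(p,q)^2.\label{cn}
\end{align}
The letters $c$ and $C$ denote positive universal constants.

\subsection{Geodesic balls and the maximal depth}

Inequality \eqref{cn} gives a sufficient condition for belonging to a ball:
\begin{equation}\label{pyth}
d(x,p)^2+d(x,q)^2\le d(p,q)^2\quad\Longrightarrow\quad x\in B_{pq}.
\end{equation}
In a Euclidean space, $x\in B_{pq}$ exactly when $\langle p-x,q-x\rangle\le0$.
We write $\beta(P)=\sup_xBD(x;P)$.

\begin{lemma}\label{usc}
Let $\M$ be a Hadamard manifold and $o\in\M$.
\begin{enumerate}[label=(\alph*)]
\item $BD(x;P)\le2P\{p: d(p,o)\ge d(x,o)/3\}$.
\item The supremum $\beta(P)$ is attained.
\item If $P_n\to P$ weakly, then $\limsup_n\beta(P_n)\le\beta(P)$.
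\end{enumerate}
\end{lemma}

The maximal depth does not change when $P$ is regarded as a measure on
$\M\times\{0\}\subset\M\times\R$. Hence $c_k$ is non--increasing in $k$.

\section{The deepest point of DCOPS}

\subsection{Guaranteed depth and robustness}\label{results}

\begin{enumerate}
\item (\textit{Existence of a deep point.}) No assumption on the distribution is
needed.

\begin{theorem}\label{lower}
For every Hadamard manifold $\M$ of dimension $k\ge2$ and every Borel probability
measure $P$ on $\M$, we have $\beta(P)\ge c\,(\log k)/k$.
\end{theorem}

\begin{remark}
The curvature assumption cannot be dropped. On the unit sphere $S^k$, for
$p\ne-q$, the relation $x\in B_{pq}$ reads
$\langle x,p\rangle+\langle x,q\rangle-\langle p,q\rangle\ge1$, so one of the
three terms is at least $1/3$. By the usual bound for spherical caps, the uniform
law gives every point a depth of at most $3e^{-k/18}$.
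\end{remark}

\item (\textit{Distributions without deep points.}) The previous bound is optimal
up to a factor $\log k$.

\begin{theorem}\label{upper}
For every $k\ge2$ there are a Hadamard manifold $\M$ of dimension $k$ and a
probability measure $P$ on $\M$, with a smooth compactly supported density, such
that
\[
BD(x;P)\le C\,\frac{(\log k)^2}{k}\qquad\text{for all }x\in\M .
\]
\end{theorem}

\item (\textit{Breakdown point.}) Let $\varepsilon^*(P)$ be the infimum of those
$\varepsilon\in[0,1]$ for which the deepest points of the mixtures
$(1-\varepsilon)P+\varepsilon Q$, with $Q$ an arbitrary probability measure, form
an unbounded set.

\begin{corollary}\label{breakdown}
On a Hadamard manifold of dimension $k\ge2$, every $P$ satisfies
$\varepsilon^*(P)\ge c\,(\log k)/k$. The manifold and the measure in Theorem
\ref{upper} can be chosen so that $\varepsilon^*(P)\le C(\log k)^2/k$.
\end{corollary}
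\end{enumerate}

\subsection{Cutting balls with negative curvature}\label{construction}

Let $E$ be a finite dimensional Euclidean affine space and $I$ a finite set. For
each $i\in I$ we are given an affine subspace $C_i\subset E$ and a point
$Z_i\in C_i$. Some unordered pairs of distinct indices are declared
\textit{compatible}.

\medskip\noindent
\textbf{Condition O($s$).} If $i$ and $j$ are compatible, then $Z_j\in C_i$,
$Z_i\in C_j$, and the normal spaces of $C_i$ and $C_j$ are orthogonal. Moreover,
$I$ is partitioned into $s$ classes $I_1,\dots,I_s$, possibly empty, none of which
contains a compatible pair.

\begin{theorem}\label{realization}
Under Condition O($s$) there are a Hadamard manifold $\M$ of dimension
$\dim E+2s$ and points $p_i\in\M$, $i\in I$, with the following property. For each
$x\in\M$ there are a point $e\in E$ and a set $F\subset I$, $|F|\le s$, such that
for all compatible $i,j\notin F$,
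\[
x\in B_{p_ip_j}\quad\Longrightarrow\quad e\in B_{Z_iZ_j}\cap C_i\cap C_j .
\]
\end{theorem}

The dimension does not depend on $|I|$, which in our application grows faster than
any power of $s$. The manifold is the product of $E$ with $s$ hyperbolic planes,
and its metric is enlarged away from the geodesics that join compatible points.
The enlargement rests on a variant of the warped products of Bishop and O'Neill
\cite{bishop}.

\section{An example without deep points}\label{example}

We now give a configuration in which almost all pairs are compatible, while no
point lies in many of the sets $B_{Z_iZ_j}\cap C_i\cap C_j$.

Let $N$ be large and $L=\lceil4\log N\rceil+1$. By Friedman's theorem
\cite{friedman}, there is a $256$--regular multigraph on $\{1,\dots,N\}$ whose
non--trivial adjacency eigenvalues have modulus at most $32$. Let $W$ be its
adjacency matrix divided by $256$, let $J$ be the matrix of ones, and put
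\[
K=\tfrac18\,\mathrm{Id}+\tfrac1NJ-W,\qquad\text{so that}\qquad
0\preceq K\preceq\tfrac14\,\mathrm{Id}.
\]
The space is
\[
E=\Big\{(z,\zeta)\in\R^N\times\R^N:\ \sum_az_a=1\Big\},
\]
and on it we consider the affine map $y=z+K^{1/2}\zeta$.

An index $i\in I$ is a pair $(\sigma_i,\tau_i)$ of disjoint $L$--element subsets
of $\{1,\dots,N\}$. Set
\[
Z_i=\big(L^{-1}\mathbf 1_{\sigma_i},\,0\big),\qquad
C_i=\big\{(z,\zeta)\in E:\ z\text{ is constant on }\sigma_i,\ \ y=0\text{ on }\tau_i\big\}.
\]
Two indices $i,j$ are compatible if $\sigma_i\cup\tau_i$ and $\sigma_j\cup\tau_j$
are disjoint and no edge of the graph joins them. The class of $i$ is
$\min\sigma_i$.

\begin{proposition}\label{config}
For all large $N$ the following statements hold.
\begin{enumerate}[label=(\alph*)]
\item The configuration satisfies Condition O($N$).
\item The proportion of pairs in $I\times I$ that are not compatible is at most
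$1028L^2/N$.
\item For each $e\in E$ there is a set $F'\subset I$, $|F'|\le|I|/N$, such that
$e\notin B_{Z_iZ_j}\cap C_i\cap C_j$ for all compatible $i,j\notin F'$.
\end{enumerate}
\end{proposition}

The two constraints in $C_i$ have different roles. The one on $\tau_i$ excludes
the mean of the $Z_i$, which lies in the balls of all compatible pairs. The one on
$\sigma_i$ prevents a point from approaching many of the $Z_i$ through a few of
their coordinates. The variable $\zeta$ restores the orthogonality that the
equation $\sum z_a=1$ destroys. Random small sets are used in a similar way in the
lower bound for set disjointness in \cite{babai}.

\section{Concluding remarks}\label{remarks}

\begin{itemize}
\item Over all Hadamard manifolds of dimension $k$, the guaranteed depth of DCOPS
and the guaranteed breakdown point of its deepest point are both $k^{-1+o(1)}$.
Both exceed $1/k$ by an unbounded factor.

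\item A comparison with the lens depth on manifolds was proposed in \cite{fgm}. On
Q1 the two depths differ sharply. Among three independent observations, one that
is opposite to a longest side lies in the closed lens of the other two, so some
point always has lens depth at least $1/3$. On Q2, the geometric median has
breakdown point $1/2$ \cite{fletcher}.

\item The bounds \eqref{main} also hold for the purely metric depth defined by the
inequality on the left of \eqref{pyth}. That depth is at most $BD$, and the proof
of Theorem \ref{lower} only uses \eqref{pyth}.

\item We leave open the power of the logarithm in \eqref{main}, and the order of
the guaranteed depth on the cone of positive definite matrices. For that cone only
our lower bounds apply.
\end{itemize}

\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\begin{enumerate}[label=(\Alph*),leftmargin=*]

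\item \textbf{Proof of Lemma \ref{usc}.}

If $x\in B_{pq}$, then $d(x,p)\le d(p,q)$, so
$d(x,o)\le3\max\{d(p,o),d(q,o)\}$. This gives (a).

Let $P_n\to P$ weakly and suppose that $b=\limsup\beta(P_n)>0$. Along a
subsequence, choose $x_n$ with $BD(x_n;P_n)\to b$. By (a) and tightness the $x_n$
are bounded, so we may assume $x_n\to x$. The set $\{(x,p,q):x\in B_{pq}\}$ is
closed, and $\delta_{x_n}\otimes P_n\otimes P_n\to\delta_x\otimes P\otimes P$.
The portmanteau theorem gives $BD(x;P)\ge b$. This proves (c), and the choice
$P_n=P$ proves (b). \QEDB

\item \textbf{Proof of Theorem \ref{lower}.}

Since $c_k$ is non--increasing, it is enough to treat large $k$. By Lemma
\ref{usc}(c) we may assume that $P$ is uniform on points $x_1,\dots,x_n$, not
necessarily distinct. Put $f_a=d(\cdot,x_a)^2$, $\rho_{ab}=d(x_a,x_b)^2$, and
\[
m=40(k+1),\qquad\alpha=\frac{\log k}{15m},\qquad\theta=\frac{k^{-1/5}}{80}.
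\]
For large $k$ we have $\alpha<\theta$. We will show that $\beta(P)\ge\alpha/2$.

\smallskip
\textit{Step 1: a transportation problem.} Maximize $\sum w_{ab}\rho_{ab}$ over
the $n\times n$ matrices with entries in $[0,1]$ whose row and column sums all
equal $\alpha n$. (Matchings that maximize a sum of squared distances were used
for Euclidean diametral balls in \cite{huemer,ppv}.) The dual linear program
minimizes
\[
\alpha n\sum_a(h_a+h'_a)+\sum_{a,b}(\rho_{ab}-h_a-h'_b)_+ .
\]
This function is convex and symmetric in $(h,h')$, so it has a minimizer with
$h=h'$. Let $w$ be optimal and put $G_{ab}=h_a+h_b-\rho_{ab}$. By complementary
slackness, $w_{ab}>0$ implies $G_{ab}\le0$, and $G_{ab}<0$ implies $w_{ab}=1$.
Therefore
\begin{equation}\label{fewneg}
\#\{a:G_{ab}<0\}\le\alpha n\qquad\text{for every }b.
\end{equation}

Suppose that for some $x$ the set $A=\{a:f_a(x)\le h_a\}$ has at least $3n/4$
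elements. The entries of $w$ in $A\times A$ add up to at least
$\alpha n^2-2(n/4)\alpha n=\alpha n^2/2$, so at least that many of them are
positive. For each such entry, $f_a(x)+f_b(x)\le h_a+h_b\le\rho_{ab}$. Then
$BD(x;P)\ge\alpha/2$ by \eqref{pyth}. Hence we may assume that
\begin{equation}\label{assume}
\#\{a:f_a(x)\le h_a\}<3n/4\qquad\text{for every }x\in\M.
\end{equation}

\smallskip
\textit{Step 2: a set of target pairs.} For each $b$ choose $\gamma_b$ with
\[
\#\{a:G_{ab}<\gamma_b\}\le\theta n\le\#\{a:G_{ab}\le\gamma_b\}.
\]
By \eqref{fewneg} and $\alpha<\theta$, we have $\gamma_b\ge0$. Consider the
symmetric set
\[
\mathcal T=\big\{(b,b'):G_{bb'}\le\min(\gamma_b,\gamma_{b'})\big\}.
\]
Number the indices so that $\gamma_1\le\dots\le\gamma_n$. Each $b$ has at least
$\theta n-(b-1)$ partners $b'\ge b$ with $G_{bb'}\le\gamma_b$, and these pairs are
in $\mathcal T$. Summing over $b$ gives $|\mathcal T|\ge\theta^2n^2/2$.

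Let $(b,b')$ be uniform on $\mathcal T$, and let $\mu$ be the common law of $b$
and $b'$. Define
\[
A_0=\big\{a:\ \mu\{b:G_{ab}<\gamma_b\}\le10\theta\big\}.
\]
The average over $a$ of $\mu\{b:G_{ab}<\gamma_b\}$ is at most $\theta$. So
$|A_0|\ge9n/10$ by Markov's inequality.

\smallskip
\textit{Step 3: a random center.} Draw a sample $S$ of $m$ independent uniform
elements of $A_0$, independently of $(b,b')$. The function
$\max_{a\in S}(f_a-h_a)$ is strictly convex and tends to infinity. Let $x_S$ be
its minimizer and $t_S$ its minimum. At $x_S$ the origin lies in the convex hull
of the gradients of the active functions. By Carath\'eodory's theorem in
$T_{x_S}\M$ there is a probability vector $\lambda=\lambda(S)$, carried by at most
$k+1$ elements of $S$, with
\begin{equation}\label{kkt}
\sum_a\lambda_a\log_{x_S}x_a=0,\qquad
f_a(x_S)=h_a+t_S\ \text{ whenever }\lambda_a>0 .
\end{equation}

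We bound $\Pr(t_S\le0)$ by the counting argument of sample compression
\cite{floyd}. By \eqref{kkt}, the convex function $\sum\lambda_a(f_a-h_a)$ attains
its minimum $t_S$ at $x_S$. So $x_S$ is also the minimizer for any subsample that
carries $\lambda$. Thus, if $t_S\le0$, there are $k+1$ positions of $S$ whose own
minimizer $x$ satisfies $f_a(x)\le h_a$ at all the other positions. For fixed
positions, $x$ is independent of the other elements. By \eqref{assume}, each of
those satisfies the inequality with conditional probability at most
$(3/4)/(9/10)=5/6$. Hence
\begin{equation}\label{compress}
\Pr(t_S\le0)\le\binom m{k+1}\Big(\frac56\Big)^{m-k-1}
\le\Big(40e\,(5/6)^{39}\Big)^{k+1}\le e^{-2k}.
\end{equation}

\smallskip
\textit{Step 4: the random center is deep.} Consider the following events.
\begin{enumerate}[label=(\roman*)]
\item $G_{ab}\ge0$ and $G_{ab'}\ge0$ for every $a\in S$.
\item $t_S>0$.
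\item $\lambda\{a:G_{ab}<\gamma_b\}\le1/2$ and
$\lambda\{a:G_{ab'}<\gamma_{b'}\}\le1/2$.
\end{enumerate}
Conditioning on $(b,b')$ and using \eqref{fewneg}, we see that (i) has probability
at least $(1-20\alpha/9)^m\ge e^{-3\alpha m}=k^{-1/5}$. Conditionally on $S$, each
weight in (iii) has mean at most $10\theta$, because $S\subset A_0$. So (iii)
fails with probability at most $40\theta=k^{-1/5}/2$. In view of
\eqref{compress}, the three events hold together with probability at least
$k^{-1/5}/4$ for large $k$.

Suppose that they hold. Apply \eqref{cosine} at $x_S$ to the points $x_a,x_b$,
average with the weights $\lambda_a$, and use \eqref{kkt}. We get
\[
f_b(x_S)\le\sum_a\lambda_a\big(\rho_{ab}-f_a(x_S)\big)
=h_b-t_S-\sum_a\lambda_aG_{ab}\le h_b-\frac{\gamma_b}2 .
\]
The same holds for $b'$. Since $(b,b')\in\mathcal T$,
\[
f_b(x_S)+f_{b'}(x_S)\le h_b+h_{b'}-G_{bb'}=\rho_{bb'},
\]
and so $x_S\in B_{x_bx_{b'}}$. For some value of $S$ this happens for a proportion
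at least $k^{-1/5}/4$ of the pairs in $\mathcal T$. For that value,
\[
BD(x_S;P)\ge\frac{\theta^2}{2}\cdot\frac{k^{-1/5}}4=\frac{k^{-3/5}}{51200},
\]
which exceeds $\alpha/2$ for large $k$. \QEDB

\item \textbf{Proof of Theorem \ref{realization}.}

\textit{Step 1: adding one dimension.} Let $(\mathcal N,g_{\mathcal N})$ be a
Riemannian manifold of non--positive curvature, not necessarily complete. Let
$\Phi(b,r)>0$ be smooth for $b\in\mathcal N$ and $r$ in an open interval, and
convex in $b$ for each $r$. We claim that $g_{\mathcal N}+\Phi^2dr^2$ has
non--positive curvature. When $\Phi$ does not depend on $r$, this is in
\cite{bishop}.

Put $\nu=\Phi^{-1}\partial_r$ and let $X,Y$ be vector fields on $\mathcal N$. Then
\[
\nabla_XY=\nabla^{\mathcal N}_XY,\qquad\nabla_X\nu=0,\qquad
\nabla_{\partial_r}\nu=-\nabla^{\mathcal N}\Phi .
\]
It follows that $R(X,Y)\nu=0$ and
$R(X,\nu)\nu=-\Phi^{-1}\nabla^{\mathcal N}_X\nabla^{\mathcal N}\Phi$. Every
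tangent plane has a basis of the form $X$, $Y+t\nu$, and
\[
\langle R(X,Y+t\nu)(Y+t\nu),X\rangle
=\langle R^{\mathcal N}(X,Y)Y,X\rangle-\frac{t^2}{\Phi}\Hess_{\mathcal N}\Phi(X,X)\le0 .
\]
This proves the claim. For a smooth function $u(b,r)$, the same formulas give
\begin{equation}\label{hess}
\begin{gathered}
\Hess u(X,Y)=\Hess_{\mathcal N}u(X,Y),\qquad
\Hess u(X,\nu)=X(u_r/\Phi),\\
\Hess u(\nu,\nu)=\Phi^{-1}\big[(u_r/\Phi)_r
+\langle\nabla^{\mathcal N}\Phi,\nabla^{\mathcal N}u\rangle\big].
\end{gathered}
\end{equation}

\smallskip
\textit{Step 2: the product space.} Let $T\ge1$ be a large number, to be fixed in
Step 4, and let $\Delta=\max|Z_i-Z_j|$. For large $\kappa$, the hyperbolic plane
$\Hy$ of curvature $-\kappa^2$ contains pairwise disjoint closed half--planes
$\Omega_i$, $i\in I$, all at distance $T^{-2}$ from a point $0$. Let $r_i$ be the
signed distance to $\partial\Omega_i$, positive inside $\Omega_i$. In Fermi
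coordinates,
\[
g_{\Hy}=dr_i^2+\cosh^2(\kappa r_i)\,d\vartheta^2 .
\]
By \textit{ray $i$} we mean the geodesic ray from $0$ that crosses
$\partial\Omega_i$ orthogonally. It meets no other $\Omega_j$.

Put $\M_l=E\times\Hy^l$ for $0\le l\le s$. Throughout this proof, $z$ denotes the
coordinate in $E$. For $i\in I_l$ we regard $r_i$ as a function of the $l$-th
hyperbolic coordinate. We let $p_i\in\M_s$ be the point with $z=Z_i$ whose $l$-th
hyperbolic coordinate lies on ray $i$ at distance $2T$ from $0$, and whose other
hyperbolic coordinates are $0$.

For compatible $i,j$, let $\Sigma_{ij}$ be the path made of three geodesic
segments of the product metric, joining in turn $(Z_i,0)$, $p_i$, $p_j$ and
$(Z_j,0)$. Its length is at most $\Delta+8T$. Let $\Sigma^l_{ij}$ be its
projection to $\M_l$. Fix an index $i_0$, and put $o_l=(Z_{i_0},0)\in\M_l$ and
$R_l=2\Delta+8T+s-l$. Finally, let $V_i^0=\dist(z,C_i)^2$, and fix a smooth
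function $\chi:\R\to[0,1]$ that equals $0$ on $(-\infty,1]$ and $1$ on
$[2,\infty)$.

\smallskip
\textit{Step 3: enlarging the metric.} We construct, by induction on $l$, a metric
$g_l$ on $\M_l$ and smooth functions $V_i^l$ on $\M_l$, for
$i\in I_{l+1}\cup\dots\cup I_s$, with the following properties.
\begin{enumerate}[label=(H\arabic*)]
\item The metric $g_l$ has non--positive curvature and dominates the product
metric. The two metrics agree at all points of $E\times\{0\}$ and of the paths
$\Sigma_{ij}^l$.
\item Each $V_i^l$ is convex, satisfies $V_i^l\ge V_i^0$, and vanishes on
$\Sigma^l_{ij}$ for every $j$ compatible with $i$.
\item For compatible $i,i'$ we have
$\langle\nabla V_i^l,\nabla V_{i'}^l\rangle\ge0$ on the closed $g_l$--ball of
center $o_l$ and radius $R_l$.
\end{enumerate}
By (H1) the metric $g_l$ is complete, so $(\M_l,g_l)$ is a Hadamard manifold. For
$l=0$ the three properties follow from Condition O($s$), since $\nabla V_i^0$ is
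normal to $C_i$.

Assume them for $l-1$. Write $\mathcal N=\M_{l-1}$ and $V_i=V_i^{l-1}$, and let
$\mathcal B\subset\mathcal N$ be the ball in (H3). Fix $j\in I_l$ and work on
$\mathcal N\times\Omega_j$, with $r=r_j$. Put
\[
\Phi=1+\chi(r)V_j .
\]
For a smooth, non--negative, non--decreasing function $\eta$ on $[0,\infty)$,
define
\[
U_\eta(b,r)=\int_0^r\Phi(b,t)\eta(t)\,dt,\qquad
\eta^*(r)=\int_0^r\chi(t)\eta(t)\,dt .
\]
By Step 1, the metric $g_{l-1}+\Phi^2dr^2$ has non--positive curvature. In this
metric,
\[
\nabla U_\eta=\eta^*\nabla V_j+\eta\,\nu .
\]
Since $(U_\eta)_r/\Phi=\eta(r)$, formula \eqref{hess} shows that $\Hess U_\eta$ is
block diagonal, with blocks $\eta^*\Hess V_j$ and
$\Phi^{-1}(\eta'+\chi\eta^*|\nabla V_j|^2)$. So $U_\eta$ is convex.

\textit{The new metric.} Take $\omega(r)=\kappa\sinh(\kappa r)$ and
$\Psi=1+U_\omega$. Define
\[
g_l=g_{l-1}+\Phi^2dr^2+\Psi^2d\vartheta^2\qquad
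\text{on }\mathcal N\times\Omega_j,\quad j\in I_l,
\]
and $g_l=g_{l-1}+g_{\Hy}$ elsewhere. We have $\Phi\ge1$ and
$\Psi\ge\cosh(\kappa r)$, with equality in both wherever $r\le1$ or $V_j=0$. Hence
$g_l$ is smooth and $g_l\ge g_{l-1}+g_{\Hy}$. As $\Psi$ is convex, a second
application of Step 1 shows that $g_l$ has non--positive curvature.

At a point of $\Sigma^l_{ii'}$ the last hyperbolic coordinate is $0$, unless one
of the two indices, say $i$, belongs to $I_l$. In that case it lies on ray $i$,
and $V_i=0$ there by (H2). In both cases $g_l=g_{l-1}+g_{\Hy}$ at the point. The
same is true on $E\times\{0\}$. This proves (H1).

\textit{The new functions.} Choose $A>0$ with
$|\langle\nabla V_i,\nabla V_j\rangle|\le A$ on $\mathcal B$ for all $i,j$, and
put $a(r)=A\int_0^r\chi$. Since $\omega$ is increasing,
\begin{equation}\label{three}
a'=A\chi,\qquad A\,\omega^*\le a\,\omega,\qquad2A\,a^*=a^2 .
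\end{equation}
Let $i$ belong to a class later than $I_l$. On $\mathcal N\times\Omega_j$ put
$\delta_i=0$ if $i$ is compatible with $j$ and $\delta_i=1$ otherwise, and define
\[
\widehat V_i=V_i+\delta_iU_a .
\]
Outside these sets put $\widehat V_i=V_i$. This function is smooth, because
$U_a=0$ for $r\le1$.

On $\mathcal B$ we have $\langle\nabla V_i,\nabla V_j\rangle\ge-\delta_iA$. Apply
\eqref{hess} twice. On $\mathcal B\times\Omega_j$ the Hessian of $\widehat V_i$ is
block diagonal. Its block along $\mathcal N$ is
$\Hess V_i+\delta_ia^*\Hess V_j\ge0$. By \eqref{three}, its entries in the unit
directions of $r$ and $\vartheta$ are
\begin{align*}
\Phi^{-1}\big[\delta_ia'+\chi\langle\nabla V_j,\nabla V_i+\delta_ia^*\nabla V_j\rangle\big]
&\ge\delta_i\Phi^{-1}(a'-A\chi)=0,\\
\Psi^{-1}\big[\delta_ia\omega+\omega^*\langle\nabla V_j,\nabla V_i+\delta_ia^*\nabla V_j\rangle\big]
&\ge\delta_i\Psi^{-1}(a\omega-A\omega^*)\ge0 .
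\end{align*}
If $i,i'$ are compatible, then on the same set
\begin{align*}
\langle\nabla\widehat V_i,\nabla\widehat V_{i'}\rangle
&=\langle\nabla V_i+\delta_ia^*\nabla V_j,\ \nabla V_{i'}+\delta_{i'}a^*\nabla V_j\rangle
+\delta_i\delta_{i'}a^2\\
&\ge\delta_i\delta_{i'}(a^2-2Aa^*)=0 .
\end{align*}
Outside the half--planes the metric is a product and both conclusions are
inherited from $\mathcal N$. So they hold on $\mathcal B\times\Hy$, which contains
the closed $g_l$--ball of center $o_l$ and radius $R_{l-1}$.

To obtain convexity everywhere, put
\[
V_i^l=\widehat V_i+\psi\big(d(\cdot,o_l)^2\big),
\]
where $\psi$ is smooth, convex, non--decreasing and zero on $[0,R_l^2]$. The added
term has Hessian at least $2\psi'g_l$. Closed balls are compact, so $V_i^l$ is
convex if $\psi'$ is large enough on $[R_{l-1}^2,\infty)$. Property (H3) and the
bound $V_i^l\ge V_i^0$ now follow.

Finally, let $i'$ be compatible with $i$. By (H1), the path $\Sigma_{ii'}^l$ stays
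within distance $2\Delta+8T\le R_l$ of $o_l$. Its last hyperbolic coordinate is
$0$, or else $i'\in I_l$ and this coordinate lies on ray $i'$. Hence
$V_i^l=\widehat V_i=V_i=0$ on the path. This proves (H2) and completes the
induction.

\smallskip
\textit{Step 4: the balls.} Let $\M=(\M_s,g_s)$, and let $i,j$ be compatible. By
(H1), the product segment from $p_i$ to $p_j$ is also the geodesic of $\M$, with
the same parametrization. Its midpoint has
\[
z=\tfrac12(Z_i+Z_j),\qquad r_i=r_j=v,\qquad\text{where }v=T-T^{-2},
\]
and the squared radius of $B_{p_ip_j}$ is $\frac14|Z_i-Z_j|^2+2T^2$. The indices
$i$ and $j$ are in different classes, so the construction gives, everywhere on
$\M$,
\begin{equation}\label{dominate}
g_s\ge|dz|^2+\big(1+\chi(r_i)V_i^0(z)\big)\,dr_i^2+dr_j^2 .
\end{equation}

Given $x\in\M$, let $F=\{i:r_i(x)\ge0\}$. The half--planes are disjoint, so
$|F|\le s$. Suppose that $i,j\notin F$ are compatible and that $x\in B_{p_ip_j}$.
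Parametrize by $[0,1]$ the geodesic from the midpoint to $x$. Along it
$\int\dot r_i\le-v$ and $\int\dot r_j\le-v$, and therefore
\[
\int\dot r_j^2\ge v^2,\qquad\int\dot r_i^2\ge v^2+\int(\dot r_i+v)^2 .
\]
The energy of this geodesic is at most the squared radius. By \eqref{dominate},
\begin{equation}\label{energy}
\int|\dot z|^2+\int(\dot r_i+v)^2+\int\chi(r_i)V_i^0(z)\,\dot r_i^2
\le\tfrac14|Z_i-Z_j|^2+\frac4T\le\Lambda,
\end{equation}
where $\Lambda=\Delta^2+4$. In particular $z(x)$ is within distance $2T^{-1/2}$ of
$B_{Z_iZ_j}$.

Fix $\delta\in(0,1)$ and suppose that $\dist(z(x),C_i)>\delta$. Put
$t_0=\delta^2/(4\Lambda)$. The first term of \eqref{energy} shows that
$V_i^0\ge\delta^2/4$ during the time interval $[1-t_0,1]$. The second term shows
that $r_i\ge t_0v-\sqrt\Lambda$ at time $1-t_0$. Since $r_i<0$ at time $1$, the
function $r_i$ crosses $[2,\,t_0v-\sqrt\Lambda]$ during that interval when $T$ is
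large. By the Cauchy--Schwarz inequality, the third term is then at least
\[
\tfrac14\delta^2\big(t_0v-\sqrt\Lambda-2\big)^2 .
\]
This contradicts \eqref{energy} once $T$ is large in terms of $\delta$ and
$\Delta$. The same argument applies to $j$. For such $T$, the point $z(x)$
therefore lies in the compact set
\[
D_{ij}^\delta=\big\{e\in E:\ e\text{ is within distance }\delta
\text{ of each of }B_{Z_iZ_j},\ C_i,\ C_j\big\}.
\]

There are only finitely many families of pairs $(i,j)$. By compactness we can
choose $\delta$, depending only on the configuration in $E$, so that whenever the
sets $D_{ij}^\delta$ of a family have a common point, so do the sets
$B_{Z_iZ_j}\cap C_i\cap C_j$. Fix this $\delta$, and then $T$. For each $x$, apply
this to the family of compatible pairs $i,j\notin F$ with $x\in B_{p_ip_j}$. We
obtain the required point $e$. \QEDB

\item \textbf{Proof of Proposition \ref{config}.}

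\begin{enumerate}[label=(\alph*)]
\item At $Z_j$, both $z$ and $y$ equal $L^{-1}\mathbf 1_{\sigma_j}$. So
$Z_j\in C_j$, and $Z_j\in C_i$ for every $i$ compatible with $j$. Let
$(\mathbf e_a)$ be the standard basis of $\R^N$. The normal space of $C_i$ in $E$
is spanned by the vectors $(\mathbf e_a-\mathbf e_b,0)$, $a,b\in\sigma_i$, and by
the gradients of the functions $y_a$, $a\in\tau_i$, which are
\[
n_a=\big(\mathbf e_a-N^{-1}\mathbf 1,\ K^{1/2}\mathbf e_a\big).
\]
We have $\langle n_a,(\mathbf e_b-\mathbf e_{b'},0)\rangle=0$ if
$a\notin\{b,b'\}$. For $a\ne b$,
\[
\langle n_a,n_b\rangle=-N^{-1}+K_{ab}=-W_{ab},
\]
which vanishes unless $a$ and $b$ are adjacent. Hence compatible indices have
orthogonal normal spaces. Two indices of the same class share a vertex, so they
are not compatible.

\item The set $\sigma_i\cup\tau_i$ and its neighbours make up at most
$257\cdot2L$ vertices. A uniform set of $2L$ vertices contains one of them with
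probability at most $257(2L)^2/N$.

\item Let $e=(z,\zeta)$. A uniform $L$--element set is contained in a given set of
$tN$ vertices with probability at most $t^L$. Note also that
$(3/4)^{L-1}\le1/N$.

If no value is taken by $3N/4$ or more coordinates of $z$, then $z$ is constant on
$\sigma_i$ for a proportion at most $(3/4)^{L-1}$ of the indices. If fewer than
$3N/4$ coordinates of $y$ vanish, then $y=0$ on $\tau_i$ for a proportion at most
$(3/4)^L$. In either case we take $F'=\{i:e\in C_i\}$.

In the remaining case, $z$ takes some value $v$ on at least $3N/4$ coordinates,
and $y$ vanishes on at least $3N/4$ coordinates. Let $F'$ be the set of $i$ such
that $z_a\ne v$ for all $a\in\sigma_i$. Its proportion is at most $4^{-L}$. The
vector $K^{1/2}\zeta=y-z$ has at least $N/2$ coordinates equal to $-v$. Since
$K\preceq\frac14\mathrm{Id}$, it follows that $|\zeta|^2\ge2Nv^2$. Also
$|z|^2\ge1/N$.

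Let $i,j\notin F'$ be compatible, with $e\in C_i\cap C_j$. Then $z=v$ on
$\sigma_i\cup\sigma_j$, and $\langle Z_i,Z_j\rangle=0$. Thus
\[
\langle Z_i-e,Z_j-e\rangle=|z|^2+|\zeta|^2-2v
\ge\frac1N+2Nv^2-2v\ge\frac1{2N}>0,
\]
so $e\notin B_{Z_iZ_j}$. \QEDB
\end{enumerate}

\item \textbf{Proof of Theorem \ref{upper}.}

By increasing $C$ we may assume that $k$ is large. Let $N=\lfloor(k-1)/4\rfloor$,
and apply Theorem \ref{realization} to the configuration of Section
\ref{example}. We obtain a Hadamard manifold $\M^\circ$ of dimension
$(2N-1)+2N\le k-2$ and points $p_i\in\M^\circ$. Let $P_0$ be uniform on these
points.

Fix $x\in\M^\circ$. Take $e$ and $F$ from Theorem \ref{realization}, and then $F'$
from Proposition \ref{config}(c). If $x\in B_{p_ip_j}$, then either $i,j$ are not
compatible, or one of them lies in $F\cup F'$. Since $|I|\ge N^2$,
\[
BD(x;P_0)\le\frac{1028L^2}N+\frac{2N}{|I|}+\frac2N\le C\,\frac{(\log k)^2}k .
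\]

Let $\M=\M^\circ\times\R^{k-4N+1}$, and regard $P_0$ as a measure on
$\M^\circ\times\{0\}$. It is a weak limit of measures with smooth compactly
supported densities. By Lemma \ref{usc}(c), one of these measures $P$ satisfies
$\beta(P)\le2\beta(P_0)$. \QEDB

\item \textbf{Proof of Corollary \ref{breakdown}.}

Write $\beta=\beta(P)$. For the first assertion we argue as in \cite{donoho}. A
deepest point $x$ of $(1-\varepsilon)P+\varepsilon Q$ satisfies
\[
(1-\varepsilon)^2BD(x;P)+1-(1-\varepsilon)^2\ge(1-\varepsilon)^2\beta .
\]
If $\varepsilon\le\beta/4$, then $(1-\varepsilon)^2(1+\beta)>1$. So $BD(x;P)$ has
a positive lower bound that does not depend on $Q$, and $x$ stays in a bounded set
by Lemma \ref{usc}(a). Hence $\varepsilon^*(P)\ge\beta/4$, and Theorem
\ref{lower} applies.

For the second assertion we may assume that $k$ is large. Take $\M$ and $P$ from
(E), so that $\beta<1$. It is enough to show that $\varepsilon^*(P)\le\beta$.
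Write $\M=\M'\times\R^2$, and let $X=(X',U_1,U_2)$ have law $P$. Fix $o\in\M'$,
and for large $t$ put
\[
y_\pm=(o,2t^2,\pm t^3),\qquad x_t=(o,t^2,0),\qquad
P_t=(1-\beta)P+\tfrac\beta2(\delta_{y_+}+\delta_{y_-}).
\]

In a product, the quantity $d(x,m_{pq})^2-\frac14d(p,q)^2$ is the sum of its
values on the factors. Here the contribution of $\M'$ stays bounded. For
$(x,p,q)=(x_t,X,y_\pm)$ the sum is $-t^4+O(t^3)$, and for $(x_t,y_+,y_-)$ it is
$t^4-t^6$. So, for large $t$,
\[
BD(x_t;P_t)\ge2\beta(1-\beta)+\beta^2/2 .
\]

Now let $x=(x',u_1,u_2)$ range over a fixed bounded set. For $(x,X,y_\pm)$ the sum
is $\pm t^3(U_2-u_2)+O(t^2)$. Thus $x$ lies in both $B_{Xy_+}$ and $B_{Xy_-}$ only
if $|U_2-u_2|=O(1/t)$. This has probability $o(1)$ uniformly in $x$, since $U_2$
has a bounded density. Therefore
\[
BD(x;P_t)\le(1-\beta)^2\beta+\beta(1-\beta)+\beta^2/2+o(1),
\]
which is smaller than $BD(x_t;P_t)$ for large $t$. The deepest points of $P_t$
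therefore leave every bounded set. \QEDB
\end{enumerate}

\end{document}
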